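# Analysis of $k$-means++ with Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-means++ seeding procedure is usually run several times, and the cheapest outcome is kept. Jaiswal and Garg [6] showed that $O(k)$ runs give a constant approximation on sufficiently separable data, and that $O(4^k)$ runs do so on all data. Brunsch and Röglin [4] showed that polynomially many runs are not always enough. Reddy [10] recently determined the worst-case expected approximation ratio of one run, which is $2\ln k+O(1)$. We ask what a given number of runs is worth, and answer this up to an additive constant for every number of runs. For $2\le T\le e^{k/3}$, the worst-case expected ratio of the best of $T$ runs is

$$2\ln\frac{k}{\ln T}-4\ln\ln\frac{k}{\ln T}+O(1).$$

So the second run gains $4\ln\ln k$, and all of the next $poly(k)$ runs together gain only half as much. We also show that, for every fixed $\rho>2$ and large $k$, the worst-case probability that one run is a $\rho$-approximation is $e^{-\Theta(kJ(\rho))}$. Here $J(\rho)=\ln\left(1+e^{-\rho/2}/(\rho-2)^2\right)$, and the hidden constants are absolute. Both results also hold for the metric $k$-median problem.

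## 1 Introduction

Let $\mathcal X$ be a domain with a distance measure $D:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$, and write $D(p,C)=\min_{y\in C}D(p,y)$. We consider the following problem:

> For a finite set $P\subseteq\mathcal X$, choose a set $C\subseteq\mathcal X$ of $k$ centers whose cost
> $$\phi_C(P)=\sum_{p\in P}D(p,C)$$
> is as small as possible.

The optimal cost is denoted by $\Delta_k(P)$, and we assume that it is positive. This is the $k$-means problem when $D$ is the squared Euclidean distance, and the metric $k$-median problem when $D$ is a metric. The $k$-means++ seeding procedure chooses the centers one at a time:

> (**SampAlg**) Start with a uniformly random point of $P$. While the current set $C$ has fewer than $k$ centers, add a random point of $P$, taking $p$ with probability $D(p,C)/\phi_C(P)$.

The guarantees of Jaiswal and Garg [6] hold with small probability, and are meant to be amplified by repeating **SampAlg**. This raises a quantitative question. If we can afford $T$ independent runs, what approximation ratio do we get? In particular, how much does the second run help, and what should replace the probability $4^{-k}$ of [6] as the target ratio varies?

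*Previous work* Ostrovsky et al. [9] analysed this kind of sampling for separable data. Arthur and Vassilvitskii [2] showed that one run has worst-case expected ratio $\Theta(\log k)$, and Makarychev et al. [8] improved the constant. Kaplan and Naori [7] proved that the ratio for metric $k$-median is exactly $2+2\sum_{j<k}1/j$, and that one extra center lowers it by $\Theta(\log\log k)$. Reddy [10] found the exact ratio for $k$-means, which is given by the same expression when $k\ge19$.

Less is known about the lower tail of the cost, which governs restarts. Jaiswal and Garg [6] obtained a constant ratio with probability $\Omega(1/k)$ when $\Delta_{k-1}(P)/\Delta_k(P)$ is large enough. Without this condition they obtained a constant ratio (64 for $k$-means) with probability $4^{-k}$. For $0<\delta<2/3$, Brunsch and Röglin [4] constructed instances on which ratio $\delta\ln k$ has probability at most $\exp(-k^{1-3\delta/2-o(1)})$. Bhattacharya et al. [3] gave bad instances in the plane. For $2\le T\le poly(k)$, these results place the ratio of the best of $T$ runs between $(2/3-o(1))\ln k$ and $2\ln k+O(1)$.

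*Our contribution* We close this gap to an additive constant, for all $T$ at once. Our upper bound applies to the following distance measures.

**Definition 1 (Admissible measure).** *A distance measure $D$ is admissible if $\sqrt D$ is a metric and every finite nonempty $A\subseteq\mathcal X$ satisfies*

$$\frac1{|A|}\sum_{y\in A}\phi_{\{y\}}(A)\le2\Delta_1(A).\tag{1}$$

The squared Euclidean distance is admissible by the centroid property. Every metric is admissible by the triangle inequality.

**Definition 2 (Restart ratio).** *For a class of instances, $R(k,T)$ is the supremum over the class of $\mathbf{Exp}[\min_{t\le T}\phi_{C^{(t)}}(P)]/\Delta_k(P)$, where $C^{(1)},\dots,C^{(T)}$ are independent outputs of* **SampAlg**.

The dimension of $k$-means instances is unrestricted. For $x>0$, let $\omega(x)$ be the positive solution of $\omega^2e^\omega=x$.

**Theorem 1 (Main Theorem).** *There is an absolute constant $\kappa>0$ such that, for $k$-means and for metric $k$-median, and for all $k,T\ge2$,*

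$$2\,\omega\!\left(\frac k{\ln T}\right)-8\ \le\ R(k,T)\ \le\ 2\,\omega\!\left(\frac k{\ln T}\right)+\kappa.$$

*The upper bound holds for every admissible distance measure.*

For $x\ge3$ we have $\omega(x)=\ln x-2\ln\ln x+O(1)$. This gives the following values, up to additive terms independent of $k$.

| Number of runs $T$ | $R(k,T)$ |
|---|---|
| $1$ (see [7, 10]) | $2\ln k$ |
| $2$ | $2\ln k-4\ln\ln k$ |
| $k^a$, for fixed $a>0$ | $2\ln k-6\ln\ln k$ |
| $\exp(k^a)$, for fixed $0<a<1$ | $2(1-a)\ln k-4\ln\ln k$ |

In Section 3 we determine the exponent of the success probability of one run, up to constant factors. For example, the worst-case probability of ratio $\delta\ln k$ is $\exp(-k^{1-\delta/2+o(1)})$ for every $0<\delta<2$. We also improve the probability $4^{-k}$ of [6] to $\Omega(1.2^{-k})$, for the same ratio and all the distance measures considered there.

*Techniques* We compare the best of $T$ runs with one run of a biased procedure. This procedure knows the optimal clusters and is reluctant to sample from a cluster twice. If the bias changes the probability of each outcome by a factor of at most $\sqrt T$, then the best of $T$ ordinary runs is at least as good in expectation.

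We use two kinds of bias. A strong bias in the last $\Theta(\ln T)$ steps replaces $\ln k$ by $\ln(k/\ln T)$. A weak bias in the earlier steps, which fades as repeated samples accumulate, gives the second-order term. Since this term is small, the cost must be bounded with the exact leading constant 2. For this we use the charging scheme of Dasgupta [5] and the repair argument of Reddy [10], which we extend to biased procedures.

## 2 Proof of Theorem 1

Fix optimal clusters $A_1,\dots,A_k$, and let $\Delta=\Delta_k(P)=\sum_j\Delta_1(A_j)$. For Lemmas 1–4 we only need the approximate symmetry and triangle inequality of [6]: for some $0<\alpha,\beta\le1$ and all $x,y,z$,

$$\alpha D(x,y)\le D(y,x),\qquad \beta D(x,z)\le D(x,y)+D(y,z).\tag{2}$$

Let $K=4/(\alpha\beta)^2$. For an admissible measure we take $\alpha=1$, $\beta=1/2$ and $K=16$.

**Lemma 1 ([6, Lemmas 1 and 2], following [2]).** *Let $A$ be an optimal cluster. If $y$ is uniform in $A$, then $\mathbf{Exp}[\phi_{\{y\}}(A)]\le K\Delta_1(A)$. If $\phi_C(A)>0$ and $y\in A$ is chosen with probability $D(y,C)/\phi_C(A)$, then $\mathbf{Exp}[\phi_{C\cup\{y\}}(A)]\le K\Delta_1(A)$.*

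Let $C_i$ be the set of the first $i$ centers. For $1\le i<k$, *step $i$* turns $C_i$ into $C_{i+1}$. An optimal cluster is *covered* if it contains a chosen center. A step is *useful* if it covers a new cluster, and *wasted* otherwise. With respect to $C_i$, we use the following notation:

- $H_i$ and $U_i$ are the total costs of the covered and of the uncovered clusters.
- $W_i$ is the number of wasted steps so far.
- $M_i=k-i+W_i$ is the number of uncovered clusters.
- $L_i=U_i/M_i$ is their average cost, with $L_i=0$ if $M_i=0$.

A *biased procedure* chooses its first center uniformly. Before step $i$ it selects $s_i\in(0,1]$ as a function of the history. It gives a point $p$ weight $D(p,C_i)$ if its cluster is uncovered, and weight $s_iD(p,C_i)$ otherwise. It then samples in proportion to these weights.

Let $\Lambda_i$ be the probability of the observed sequence of $i$ centers under the biased procedure, divided by its probability under **SampAlg**. Then $\Lambda_1=1$. With $\pi_i=H_i/(H_i+U_i)$, we have

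$$\frac{\Lambda_{i+1}}{\Lambda_i}=\frac{1}{1-(1-s_i)\pi_i}\cdot\begin{cases}1&\text{if step $i$ is useful,}\\ s_i&\text{if step $i$ is wasted.}\end{cases}\tag{3}$$

This factor always lies in $[s_i,1/s_i]$.

**Lemma 2.** *Suppose that a biased procedure always satisfies $|\ln\Lambda_k|\le\frac12\ln T$. Then the expected cost of the best of $T$ runs of* **SampAlg** *is at most the expected cost of the biased procedure.*

*Proof.* Let an event have probability $p$ under **SampAlg** and $p'$ under the biased procedure. We show that $p^T\le p'$. Put $\xi=\sqrt T$ and $p_0=\xi/(\xi+1)$. The hypothesis gives $p'\ge p/\xi$ and $p'\ge1-\xi(1-p)$.

By Bernoulli's inequality, $(1+1/\xi)^{T-1}\ge1+(\xi^2-1)/\xi\ge\xi$. Hence $p^T\le p/\xi$ for $p\le p_0$. The two lower bounds on $p'$ agree at $p_0$, so $p^T\le1-\xi(1-p)$ holds at $p_0$. It also holds at 1, and hence on $[p_0,1]$ by convexity.

Now apply $p^T\le p'$ to the event that the cost exceeds $x$, and integrate over $x\ge0$. □

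From here through Lemma 7, probabilities and expectations refer to a biased procedure.

As in [8], we record the cost of each cluster just after it is first covered. Let $Z_i$ be the sum of the costs recorded up to $C_i$, plus $K\Delta_1(A)$ for each cluster $A$ that is still uncovered. A wasted step does not change $Z_i$. Conditioned on covering a particular cluster, a useful step has the distribution in Lemma 1. So

$$\mathbf{Exp}[Z_{i+1}\mid\text{the history, and whether step $i$ is wasted}]\le Z_i.\tag{4}$$

It follows that $\mathbf{Exp}[Z_k]\le\mathbf{Exp}[Z_1]\le K\Delta$. Since costs only decrease, we also have $H_i\le Z_k$ for every $i$.

Following [5], we *charge* $L_i$ for step $i$ if it is wasted. We define the *duration* of step $i$ to be $t_i=s_i/M_i$ if it is useful, and $t_i=0$ otherwise. Given the history,

$$\mathbf{Exp}[\text{charge for step }i]=\frac{s_iH_iL_i}{U_i+s_iH_i}=\mathbf{Exp}[H_it_i].\tag{5}$$

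**Lemma 3.** *A wasted step has $L_{i+1}\le L_i$. Conditioned on the history and on step $i$ being useful, $\mathbf{Exp}[L_{i+1}]\le L_i$. Moreover,*

$$\mathbf{Exp}[\phi_{C_k}(P)]\le K\Delta+\mathbf{Exp}\Big[\sum_{i<k}H_it_i\Big].$$

*Proof.* A wasted step leaves $M_i$ unchanged and does not increase $U_i$. A useful step covers $A$ with probability $\phi_{C_i}(A)/U_i$. By Cauchy–Schwarz, the expected cost of the cluster it covers, measured before the step, is at least $U_i/M_i$. So $\mathbf{Exp}[U_{i+1}]\le(M_i-1)L_i$, which gives the second statement.

Consequently, the expected increase of $W_iL_i$ in a step is at most the expected charge. We have $W_1L_1=0$ and $W_kL_k=U_k$. Summing (5) and adding $\mathbf{Exp}[H_k]\le K\Delta$ completes the proof. □

We can now describe the strong bias. Fix an integer $b\ge1$. Call step $i$ *late* if $i\ge k-b$, and *early* otherwise. Write $\ln^+x=\max(0,\ln x)$.

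**Lemma 4.** *Suppose that $s_i=(k-i)/b$ in every late step. Then the late steps together change $\ln\Lambda_i$ by at most $b-1$ in absolute value, and*

$$\mathbf{Exp}[\phi_{C_k}(P)]\le2K\Delta+\mathbf{Exp}\Big[\sum_{i\text{ early}}H_it_i\Big]\le K\Big(2+\ln^+\frac kb\Big)\Delta.\tag{6}$$

*If $b<k$, we also always have*

$$\sum_{i\text{ early}}\frac{t_i}{s_i}\le\ln\frac k{W_{k-b}+b}.\tag{7}$$

*Proof.* By (3), the change is at most $\sum_{j=1}^b\ln(b/j)=\ln(b^b/b!)\le b-1$.

The values of $M_i$ at the useful early steps are $k-1,k-2,\dots,M_{k-b}+1$, and $M_{k-b}=W_{k-b}+b$. Summing their reciprocals gives (7).

Since $M_i\ge k-i$, each late step has duration at most $1/b$. So the late steps contribute at most $Z_k$ to $\sum_iH_it_i$. By (7), the early steps contribute at most $Z_k\ln^+(k/b)$. Now (6) follows from Lemma 3. □

For the rest of the upper bound, $D$ is admissible. The next two lemmas replace the coefficient $K$ of the logarithm by 2. They follow an idea of Reddy [10, Section 2.1]. The excess cost of a poor center is offset partly by the savings from good centers, and partly by the chance that a later sample repairs the cluster. We need a version with enough slack to tolerate a bias, and we prove it in full.

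Fix an optimal cluster $A$ with $a=\Delta_1(A)>0$. For $y\in A$, let $r(y)=\phi_{\{y\}}(A)-2a$. Then $r(y)\ge-a$, and $\sum_{y\in A}r(y)\le0$ by (1). Let

$$A^{in}=\{y\in A:r(y)\le0\},\qquad A^{out}=A\setminus A^{in}.$$

The set $A^{in}$ is nonempty. For $y\in A^{out}$, let $m(y)=\phi_{\{y\}}(A^{in})>0$. For $u,L\ge0$, define

$$F_y(u,L)=\begin{cases}r(y)\,u&\text{if }y\in A^{in},\\[2pt] \dfrac{r(y)L}{m(y)}\left(1-e^{-m(y)u/L}\right)&\text{if }y\in A^{out},\end{cases}$$

where the second expression is 0 at $L=0$. Each $F_y$ is concave in each argument, nondecreasing in $L$, and at most $r(y)u$. For $y\in A^{out}$ and $L>0$,

$$\partial_uF_y=r(y)-m(y)F_y/L.\tag{8}$$

**Lemma 5.** *For every nonempty set of centers $C$, all $u,L\ge0$ and all $0\le\delta\le1/4$,*

$$\sum_{y\in A}D(y,C)\,F_y(u,L)\le2(1-\delta)aL+2\delta^2ua\,\phi_C(A).$$

*Proof.* We begin with an elementary inequality.

*Claim.* For $x>0$, $\ \dfrac x{1-e^{-x}}\ge\dfrac1{1+2\delta^2}+\dfrac x{2(1-\delta)}$.

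*Proof.* Put $z=x/2$ and $\epsilon=\delta/(1-\delta)$. The claim says that $z\coth z\ge(1+2\delta^2)^{-1}+\epsilon z$. Comparing power series gives $\sinh z\le ze^{z^2/6}$. Hence

$$(z\coth z)^2=z^2+(z/\sinh z)^2\ge z^2+e^{-z^2/3}\ge1+2z^2/3.$$

By Cauchy–Schwarz, $\sqrt{1+2z^2/3}\ge\sqrt{1-3\epsilon^2/2}+\epsilon z$. Finally, $\delta\le1/4$ implies

$$(1-3\epsilon^2/2)(1+2\delta^2)^2\ge(1-8\delta^2/3)(1+4\delta^2)\ge1.$$

This proves the claim. □

If $u=0$, $L=0$ or $A^{out}=\emptyset$, then the left side of the lemma is at most 0. Otherwise, let

$$G=\sum_{p\in A^{in}}|r(p)|\ge\sum_{y\in A^{out}}r(y)>0,\qquad \bar D=\sum_{p\in A^{in}}\frac{|r(p)|}G\,D(p,C).$$

Fix $y\in A^{out}$. Every $p\in A^{in}$ satisfies $\sqrt{D(y,C)}\le\sqrt{D(p,C)}+\sqrt{D(p,y)}$. Average this with weights $|r(p)|/G$, each of which is at most $a/G$. By concavity of the square root,

$$\sqrt{D(y,C)}\le\sqrt{\bar D}+\sqrt{a\,m(y)/G}.$$

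With $x=m(y)u/L$, Cauchy–Schwarz and the claim give

$$\begin{aligned}u\,D(y,C)&\le\left(\sqrt{u\bar D}+\sqrt{xaL/G}\right)^2\\&\le\frac x{1-e^{-x}}\left((1+2\delta^2)u\bar D+\frac{2(1-\delta)aL}G\right).\end{aligned}$$

Since $F_y=r(y)u(1-e^{-x})/x$, the points of $A^{out}$ together contribute at most $(1+2\delta^2)uG\bar D+2(1-\delta)aL$ to the sum. The points of $A^{in}$ contribute exactly $-uG\bar D$. The lemma follows because $G\bar D\le a\,\phi_C(A)$. □

**Lemma 6.** *Let $\tau\le k-1$ be a stopping time, and let $\ell_0\ge0$ and $0\le\delta\le1/4$ be constants. Suppose that we always have $\sum_{i<\tau}t_i\le\ell_0$, and $s_i\ge1-\delta$ for $i<\tau$. Then*

$$\mathbf{Exp}\Big[\sum_{i<\tau}H_it_i\Big]\le\big(2(1+\delta^2)\ell_0+2\big)\Delta.$$

*Proof.* Assign each charge to the cluster in which the wasted sample falls. By (5), it suffices to show that the charges to a cluster $A$ before time $\tau$ have expectation at most $(2(1+\delta^2)\ell_0+2)a$, where $a=\Delta_1(A)$. If $a=0$, then $A$ is never charged, so let $a>0$.

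For $i\le\tau$, let $u_i=\ell_0-\sum_{j<i}t_j\ge0$. Once $A$ is covered, we call one of its chosen centers the *anchor*. The first center chosen in $A$ is the first anchor. If the anchor is $y$ and step $i$ samples $z\in A$, then $z$ becomes the anchor in either of two situations:

- $F_y(u_i,L_i)>L_i$.
- $y\in A^{out}$ and $z\in A^{in}$.

Otherwise the anchor stays. Define the potential

$$\Psi_i=2au_i+\begin{cases}2\delta^2\ell_0a+2a(1-1/M_i)&\text{if $A$ is uncovered,}\\ \min\{L_i,F_y(u_i,L_i)\}&\text{if $A$ has anchor $y$.}\end{cases}$$

It is nonnegative because $r(y)\ge-a$. Conditioned on lying in $A$, the first center is uniform in $A$. Since $F_y\le r(y)u$ and $\sum_yr(y)\le0$, we get $\mathbf{Exp}[\Psi_1]\le(2(1+\delta^2)\ell_0+2)a$.

It remains to show that in each step $i<\tau$, the charge to $A$ plus the change of potential has conditional expectation at most 0. Drop the index $i$, and let $\mathcal E$ be this expectation multiplied by the total weight $U+sH$. If $L=0$, the step is wasted, its charge is 0, and the potential does not increase. So assume that $L>0$. The useful outcomes have total weight $U=ML$, and each of them lowers $u$ by $s/M$. A wasted sample outside $A$ cannot increase the potential.

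*Case 1: $A$ is uncovered.* We have $M\ge2$, since $i\le k-2$. A useful step lowers $2au$ by $2as/M$. It also lowers the term $2a(1-1/M)$ by at least $2a/(M(M-1))$, even when this term disappears.

If the sample is $z\in A$, then in addition the term $2\delta^2\ell_0a$ is replaced by at most $F_z(u-s/M,\bar L)$, where $\bar L=U/(M-1)=L+L/(M-1)$. Thus

$$\mathcal E\le-2asL-\frac{2aL}{M-1}-2\delta^2\ell_0a\,\phi_C(A)+\sum_{z\in A}D(z,C)F_z(u-s/M,\bar L).$$

This is at most 0 by Lemma 5, applied with $1-s$ in place of $\delta$.

*Case 2: $A$ has anchor $y$, and $F_y(u,L)>L$.* The potential is $2au+L$. By Lemma 3, the useful outcomes contribute at most $-2asL$ to $\mathcal E$. A sample $z\in A$ is charged $L$, and it replaces the term $L$ by at most $F_z(u,L)$. So, by Lemma 5 with $\delta=0$,

$$\mathcal E\le s\Big(\sum_{z\in A}D(z,C)F_z(u,L)-2aL\Big)\le0.$$

*Case 3: $A$ has anchor $y$, and $F_y(u,L)\le L$.* The potential is $2au+F_y$. We use Lemma 3, Jensen's inequality and monotonicity in $L$, and then concavity in $u$. They show that the useful outcomes contribute at most $-sL(2a+\partial_uF_y)$. If $y\in A^{in}$, this gives

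$$\mathcal E\le sL\big(\phi_C(A)-2a-r(y)\big)\le0,$$

because $y\in C$.

If $y\in A^{out}$, let $m'=\phi_C(A^{in})\le m(y)$. Serving $A^{out}$ from $y$ shows that $\phi_C(A)\le2a+r(y)-m(y)+m'$. A sample in $A^{in}$ lowers the potential by at least $F_y$. Therefore

$$\begin{aligned}\mathcal E&\le s\big(\phi_C(A)L-m'F_y-(2a+r(y))L+m(y)F_y\big)&&\text{(by (8))}\\&\le s\,(m(y)-m')(F_y-L)\le0.\end{aligned}$$

Summing over the steps before $\tau$ and using $\Psi_\tau\ge0$ proves the lemma. □

We now add the weak bias. By (7), a run with many wasted steps has small total duration. So the bias is only needed while few steps have been wasted.

**Lemma 7.** *For every $T\ge2$, there is a biased procedure that always satisfies $|\ln\Lambda_k|\le\frac12\ln T$ and has expected cost at most $(2\omega(k/\ln T)+O(1))\Delta$.*

*Proof.* Let

$$B=\tfrac14\ln T,\qquad b=1+\lfloor B\rfloor,\qquad c=\omega(k/b).$$

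Then $B>1/6$ and $B<b\le6B$. Since $\omega(4x)\le\omega(x)+\ln4$, it is enough to achieve expected cost $(2c+O(1))\Delta$. In the late steps we use the bias of Lemma 4, which changes $\ln\Lambda_i$ by at most $B$. If $c<250$, we take $s_i=1$ in the early steps, and (6) bounds the expected cost by $O(\Delta)$.

Assume now that $c\ge250$. Define

$$\ell(w)=\ln^+\frac{bc^2}{w+b},\qquad\delta=\frac{\ell(0)}c=\frac{2\ln c}c\le\frac1{20}.$$

Let $\sigma$ be the first index $i$ for which $|\ln\Lambda_i|>B/2$ or $i=k-b$. In the early steps we set

$$s_i=1-\ell(W_i)/c\quad(i<\sigma),\qquad s_i=1\quad(i\ge\sigma).$$

By (3), $|\ln\Lambda_\sigma|\le B/2+\ln(20/19)\le B$. So $|\ln\Lambda_k|\le2B$, as required.

Let $\ell^*=\ell(W_{k-b})$. Since $k=bc^2e^c$, the right side of (7) is at most $c+\ell^*$. If $\sigma=k-b$, then every early step has $s_i\le1-\ell^*/c$. In that case the early steps have total duration at most $(1-\ell^*/c)(c+\ell^*)\le c$. As $\ell^*\le\ell(W_\sigma)$, we get in every case

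$$\sum_{i\text{ early}}t_i\le c+\Gamma,\qquad\text{where }\Gamma=\ell(W_\sigma)\cdot\mathbf 1[\sigma<k-b].$$

Let $\tau$ be the first index $j$ for which $\sum_{i<j}t_i>c$ or $j=k-b$. Lemma 6 applies with $\ell_0=c+1$. The early steps from $\tau$ onwards have total duration at most $\Gamma$. So (6) and $H_i\le Z_k$ give

$$\mathbf{Exp}[\phi_{C_k}(P)]\le\big(2K+2(1+\delta^2)(c+1)+2\big)\Delta+\mathbf{Exp}[Z_k\Gamma].$$

Since $\delta^2c$ is bounded, the following claim completes the proof.

*Claim.* $\mathbf{Exp}[Z_k\Gamma]=O(\Delta)$.

*Proof.* Let $\psi(x)=x+e^{-x}-1\ge0$, and put

$$Y_i=\ell(W_i)\,\psi(\ln\Lambda_i)+\frac2{c^2}\sum_{w\ge W_i}\ell(w)^3.$$

We have $Y_1\le\frac2{c^2}\int_0^{bc^2}\ln^3(bc^2/x)\,dx=12b$.

Condition on the history before a step $i<\sigma$. Let $\epsilon=\ell(W_i)/c$, and let $\pi'=s_i\pi_i/(1-\epsilon\pi_i)$ be the probability that the step is wasted. From (3) we get $\mathbf{Exp}[1/\Lambda_{i+1}]=1/\Lambda_i$, and

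$$\mathbf{Exp}\Big[\ln\frac{\Lambda_{i+1}}{\Lambda_i}\Big]\le\mathbf{Exp}\Big[\frac{\Lambda_{i+1}}{\Lambda_i}\Big]-1=\frac{\epsilon^2\pi_i(1-\pi_i)}{(1-\epsilon\pi_i)^2}\le2\epsilon^2\pi'.$$

As $\ell$ is nonincreasing, the first term of $Y_i$ grows in expectation by at most $2\pi'\ell(W_i)^3/c^2$. The second term falls in expectation by exactly this amount. Hence $\mathbf{Exp}[Y_{i+1}]\le Y_i$.

Given the history, $Y_{i+1}$ depends only on whether the step is wasted. So (4) gives $\mathbf{Exp}[Z_{i+1}Y_{i+1}]\le Z_iY_i$. Removing the conditioning and stopping at $\sigma$, we obtain $\mathbf{Exp}[Z_\sigma Y_\sigma]\le12bK\Delta$.

The function $\psi$ is convex, $\psi(0)=0$, and $\psi(\pm1/12)\ge1/300$. So $\psi(x)\ge|x|/25$ when $|x|\ge1/12$. If $\sigma<k-b$, this gives $\psi(\ln\Lambda_\sigma)\ge B/50$. Thus $\Gamma\le50Y_\sigma/B$ always holds. Since $\Gamma$ is determined at time $\sigma$,

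$$\mathbf{Exp}[Z_k\Gamma]\le\mathbf{Exp}[Z_\sigma\Gamma]\le600\,(b/B)\,K\Delta\le3600K\Delta.$$

This proves the claim and Lemma 7. □

Lemmas 2 and 7 give the upper bound in Theorem 1.

For the lower bound we use one large cluster and $k-1$ isolated points. Instances of this form are extremal for a single run [7, 10], and we only need to choose their scale. Fix $q>0$ and let $N$ be large.

- For $k$-means, take a regular simplex with $k$ vertices and squared edge length $q$, with one vertex at the origin. Replace that vertex by $N$ vectors of length $1/\sqrt N$, orthogonal to each other and to the simplex.
- For metric $k$-median, take the $N$ leaves of a star with edge length $1/N$, whose hub is available as a center. Add $k-1$ points at distance $q$ from all other points.

In both cases $0<\Delta_k(P)\le1$, so the approximation ratio is at least the cost. As $N\to\infty$, the first center lies in the large cluster with probability tending to 1. From then on that cluster costs $2-o(1)$, and each isolated point that has not been chosen costs $q+o(1)$.

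So the cost of **SampAlg** converges in distribution to $2+qM$, where $M$ is the state of the following chain after $k-1$ steps. The chain starts at $k-1$. From state $m$ it moves to $m-1$ with probability $qm/(2+qm)$, and otherwise it stays. By Fatou's lemma, $R(k,T)$ is at least the expected minimum of $T$ independent copies of $2+qM$.

**Lemma 8.** *Let $h\ge1$ satisfy $ke^{-h}\ge3$. Put $j=\lfloor ke^{-h}\rfloor-1$ and $q=2h/j$. Then $j\ge ke^{-h}/3$, and there is a random variable $S$ such that $M\ge\min(j,S)$ and*

$$\mathbf{Exp}\big[e^{\theta(j-S)}\big]\le e^{j\theta^2}\qquad\text{for all }\theta\ge0.$$

*Proof.* The first statement follows from $j\ge ke^{-h}-2$. Continue the chain indefinitely, and let $S$ count the steps in which it stays at a state larger than $j$. The number of stays among the first $k-1$ steps is exactly $M$. If $M\le j$, these include all the stays counted by $S$. So $M\ge\min(j,S)$.

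The variable $S$ is a sum of independent geometric variables with means $j/(hm)$, for $j<m<k$. Over this range, $\sum1/m\ge\ln(k/(j+1))\ge h$ and $\sum1/m^2\le1/j$. With $v=1-e^{-\theta}$, the inequality $\ln(1+x)\ge x-x^2/2$ gives

$$\ln\mathbf{Exp}[e^{-\theta S}]=-\sum_{m=j+1}^{k-1}\ln\Big(1+\frac{vj}{hm}\Big)\le-vj+\frac{v^2j}2\le-\theta j+\theta^2j.$$

The last step uses $\theta-\theta^2/2\le v\le\theta$. □

Take $h=\omega(k/\ln T)$. The lower bound in Theorem 1 is trivial if $h\le3$. Otherwise $ke^{-h}=h^2\ln T\ge3$, and Lemma 8 applies with $j\ge h^2\ln T/3$. For independent copies $S_1,\dots,S_T$ of $S$, Jensen's inequality gives

$$\mathbf{Exp}\big[\max(0,j-S_1,\dots,j-S_T)\big]\le\frac{\ln(T+1)}\theta+j\theta.$$

For the best $\theta$, the right side is $2\sqrt{j\ln(T+1)}$. Therefore

$$R(k,T)\ge2+2h-4h\sqrt{\frac{\ln(T+1)}j}\ge2+2h-4\sqrt6\ge2h-8.$$

This completes the proof of Theorem 1. □

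## 3 Success probability of a single run of SampAlg

We now consider the probability of reaching a prescribed ratio. Let $p_k(\rho)$ be the infimum, over all instances in the class, of the probability that **SampAlg** has cost at most $\rho\,\Delta_k(P)$. For $\rho>2$, let

$$J(\rho)=\ln\left(1+\frac{e^{-\rho/2}}{(\rho-2)^2}\right).$$

**Theorem 2.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for $k$-means and for metric $k$-median, and for all $k\ge2$ and $\rho>2$,*

$$\frac1{2\rho}\,e^{-\kappa_1kJ(\rho)}\le p_k(\rho)\le2\,e^{-\kappa_2kJ(\rho)}.$$

*In particular, $p_k(2)=0$. The lower bound holds for every admissible distance measure.*

*Proof.* We start with the lower bound for $\rho\ge2\kappa+4$. Put

$$c=(\rho-\kappa-1)/2\ge\rho/4,\qquad T=\left\lceil\exp\big(k/(c^2e^c)\big)\right\rceil\ge2.$$

By Theorem 1, the best of $T$ runs has expected ratio at most $\rho-1$. By Markov's inequality, its ratio is at most $\rho$ with probability at least $1/\rho$. A union bound gives $p_k(\rho)\ge1/(\rho T)$. This suffices, since $1/(c^2e^c)=O(e^{-\rho/2}/\rho^2)=O(J(\rho))$.

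For $2<\rho<2\kappa+4$ we use a covering argument in the style of [1, 6, 9]. Write $\rho=2+2\eta$. The *core* of an optimal cluster $A$ consists of the points $y\in A$ with $\phi_{\{y\}}(A)\le(2+\eta)\Delta_1(A)$. Apply Markov's inequality to $\phi_{\{y\}}(A)-\Delta_1(A)\ge0$. By (1), the core contains at least an $\eta/(1+\eta)$ fraction of $A$.

Suppose that the current centers $C$ have cost more than $\rho\Delta$, and let

$$e_A=\max\left(0,\sqrt{\phi_C(A)}-\sqrt{(2+\eta)\Delta_1(A)}\right).$$

If $e_A>0$, the core of $A$ contains no center. Minkowski's inequality gives

$$\sqrt{\phi_C(A)}\le\sqrt{\phi_{\{y\}}(A)}+\sqrt{|A|\,D(y,C)},$$

so every core point has $D(y,C)\ge e_A^2/|A|$. Applied across the clusters, the same inequality gives $\sqrt{\sum_Ae_A^2}\ge\sqrt{\phi_C(P)}-\sqrt{(2+\eta)\Delta}$. Hence the next center falls in a core that has no center with probability at least

$$\zeta=\frac\eta{1+\eta}\left(1-\sqrt{\frac{2+\eta}{2+2\eta}}\right)^2.$$

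The first center also falls in a core with probability at least $\zeta$. So with probability at least $\zeta^k$, either the cost drops to at most $\rho\Delta$ along the way, or all $k$ cores receive a center. In both cases the final ratio is at most $\rho$. The functions $\ln(1/\zeta)$ and $J(\rho)$ are positive and continuous for $\rho>2$, and both are $\Theta(\ln(1/\eta))$ as $\eta\to0$. So $\ln(1/\zeta)=O(J(\rho))$ in the present range.

For the upper bound we use the instances of Section 2. Convergence in distribution gives $p_k(\rho)\le\mathbf{Pr}[2+qM\le\rho]$ for every $q>0$. Suppose that $ke^{-\rho/2}\ge3$, and apply Lemma 8 with $h=\rho/2$. Then $2+qM\le\rho$ implies $S\le j-j/h$. Taking $\theta=1/(2h)$ shows that this has probability at most $e^{-j/(4h^2)}$. Thus

$$p_k(\rho)\le2\exp\left(-\frac{ke^{-\rho/2}}{3\rho^2}\right).$$

If $ke^{-\rho/2}<3$, the same bound holds because its right side exceeds 1. This proves the upper bound for $\rho\ge17/8$, where $J(\rho)\le17^2e^{-\rho/2}/\rho^2$.

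Finally, let $\rho=2+\epsilon$ with $\epsilon<1/8$, and take $q=2\epsilon/(k-1)$. In each step the chain moves with probability at most $\epsilon$. To reach $2+qM\le\rho$, it must move at least $(k-1)/2$ times. So

$$p_k(\rho)\le2^{k-1}\epsilon^{(k-1)/2}\le(4\epsilon)^{k/4}=e^{-\Omega(kJ(\rho))}.\qquad\square$$

The strong bias alone gives a trade-off for every distance measure that satisfies (2).

**Theorem 3.** *Let $D$ satisfy (2), and let $K=4/(\alpha\beta)^2$. For $t\ge0$, put $\rho=K(2+t)+1$. On every instance,* **SampAlg** *gives a $\rho$-approximation with probability at least $\frac1\rho\exp(-ke^{-t})$.*

*Proof.* Apply Lemma 4 with $b=\lceil ke^{-t}\rceil$ and with $s_i=1$ in the early steps. The biased procedure has expected ratio at most $\rho-1$. So its ratio is at most $\rho$ with probability at least $1/\rho$. The theorem follows because $\Lambda_k\le e^{b-1}\le\exp(ke^{-t})$. □

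The ratio in [6, Theorem 2] is $4K$, which corresponds to $t=2-1/K\ge7/4$. At that ratio, Theorem 3 gives probability at least $1.2^{-k}/(4K)$.

## 4 Conclusions and Open Problems

We have determined the worst-case value of $T$ runs of $k$-means++ seeding up to an additive constant. The second run lowers the ratio by $4\ln\ln k+O(1)$. After that, the ratio depends on $k$ and $T$ only through $k/\ln T$, up to a constant. Our constant $\kappa$ is large, so these statements are asymptotic. For $k$-means, the guarantees remain valid if every run is followed by Lloyd's method, but our bad instances concern the seeding alone. The following questions remain open:

- Does $-\frac1k\ln p_k(\rho)$ converge for fixed $\rho>2$, and what is its exact limit?
- What is $R(k,T)$ in a fixed dimension? Our bad instances use high dimension, and the planar instances of [3] do not determine the leading constant.

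## References

1. A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In *APPROX-RANDOM*, pp. 15–28, 2009.
2. D. Arthur and S. Vassilvitskii. $k$-means++: the advantages of careful seeding. In *SODA*, pp. 1027–1035, 2007.
3. A. Bhattacharya, R. Jaiswal, and N. Ailon. Tight lower bound instances for $k$-means++ in two dimensions. *Theoretical Computer Science* 634, pp. 55–66, 2016.
4. T. Brunsch and H. Röglin. A bad instance for $k$-means++. *Theoretical Computer Science* 505, pp. 19–26, 2013.
5. S. Dasgupta. Algorithms for $k$-means clustering. Lecture notes for CSE 291, University of California, San Diego, 2013.
6. R. Jaiswal and N. Garg. Analysis of $k$-means++ for separable data. In *APPROX-RANDOM*, 2012.
7. H. Kaplan and D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
8. K. Makarychev, A. Reddy, and L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. In *NeurIPS*, 2020.
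9. R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. In *FOCS*, pp. 165–176, 2006.
10. A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
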